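# A log log N Law for the Performance Ratio of Memory-Restricted Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the memory-restricted scheme of Ghattas and Perera, a learner receives a fresh sample of fixed size $T$ at each cycle and keeps only its last model and some credits. It is judged by the ratio of its long-run reward to that of a learner with unlimited memory. We determine how large this ratio can be made. We assume iid data, a class of $N$ predictors, rewards in $[0,1]$, and a randomized, time-invariant rule that carries one of $M\ge N$ states from each cycle to the next. Let $\tau^*$ be the optimal ratio in the worst case over classes, rewards and distributions, and put $\Lambda=(N\log N)/M$. For $M\ge 2N$ and every $T$, we prove that
$$1+\Lambda/224\ \le\ (\tau^*)^{-T}\ \le\ 1+16\Lambda .$$
For $M=N\ge3$, when nothing but the last model is remembered, $1-\tau^*$ has order $\min\{1,(\log\log N)/T\}$. Losses behave differently: their optimal worst-case ratio is $\exp(\Theta(\Lambda)/T)$, so that $\log N$ takes the place of $\log\log N$. The impossibility results follow from a perturbation inequality for finite irreducible Markov chains that does not require reversibility. All results concern long-run averages, and no speed of convergence is claimed.

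## 1 Introduction: supervised learning with finitely many memory states.

This paper asks how much reward a learner must give up when it discards its sample at the end of every cycle. The question comes from Ghattas and Perera [1], who analyse one such learner. Here we optimize over all rules with a given amount of memory.

We begin with the framework. A *problem of size* $N\ge2$ consists of finite sets $S_X,S_Y$, a class $\mathcal F=\{f_1,\dots,f_N\}$ of functions from $S_X$ to $S_Y$, and a reward function $R:S_X\times S_Y\times S_Y\to[0,1]$. The data are iid copies of $(X,Y)$, whose law $\rho$ is unknown. We use the following notation.

- $r_i=E\{R(X,f_i(X),Y)\}$ is the mean reward of $f_i$.
- $r_*=\max_i r_i$, assumed positive. By the law of large numbers, this is the limiting reward of empirical maximization with unlimited memory.
- Logarithms are natural, and $\asymp$ means equality up to absolute constant factors.

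An *$(M,T)$-rule* has a set $\mathcal M$ of at most $M$ states, an initial law, and a map $d:\mathcal M\to\{1,\dots,N\}$. At cycle $j$ it is in a state $Q_j$ and predicts with $f_{d(Q_j)}$. It then receives $T$ new examples and draws $Q_{j+1}$ from a law that depends only on $Q_j$ and on these examples. Thus $(Q_j)$ is a finite Markov chain, and the frequencies
$$\nu(i)=\lim_n\frac1n\sum_{j=1}^nP(d(Q_j)=i)$$
exist. The *performance ratio* and its optimal guaranteed value are
$$\tau=\frac{\sum_i\nu(i)r_i}{r_*},\qquad \tau^*(N,M,T)=\inf_{\text{problems}}\ \sup_{\text{rules}}\ \inf_\rho\ \tau .$$
If $M<N$, some predictor is never used and $\tau^*=0$. We therefore assume throughout that $M\ge N$, and we set
$$\Lambda=\frac{N\log N}{M}.$$
The case $M=N$ allows the learner to keep its last model. The case $M=2N$ allows one further bit.

**Remark 1.1:** We follow [1] in using cycles, in charging only for the memory kept between cycles, and in using a ratio as the criterion. There are two differences. Their rewards are signed, while ours are non-negative. Their credits grow with the number of cycles, while we impose an actual bound on memory. Fixed experts can be included in $\mathcal F$, and validation examples are counted in $T$.

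**Remark 1.2:** A rule may use arbitrary computation and randomization within a cycle, but it does not know the index $j$. This is the usual convention [2], since a free clock changes finite-memory problems completely [3].

In [1], the model is refitted from the current sample alone. Such a refit has a worst-case shortfall $1-\tau$ of order at least $\min\{1,\sqrt{(\log N)/T}\}$, by the classical lower bounds for classification [5, Chapter 14]. We prove that the optimal shortfall satisfies
$$1-\tau^*(N,M,T)\ \asymp\ \min\Big\{1,\frac{\log(1+\Lambda)}{T}\Big\}.\tag{1}$$
Using the last model, with no credits at all, therefore replaces $\sqrt{(\log N)/T}$ by $(\log\log N)/T$. No fixed number of extra bits improves this order. For $M\ge2N$ we obtain the sharper statement in the abstract. Section 4 treats the ratio of losses, and also the excess classification error of rules that evaluate one predictor per example.

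Learning with finitely many states goes back to Robbins [15]. Hellman and Cover solved the problem for two hypotheses [10] and for two arms [4], and we refer to [2] for later work. Memory bounds for prediction with many experts [14], [16] count bits up to constant or logarithmic factors, and so do not distinguish $N$ states from $N\log N$ states. The most probable symbol of a source can be found in the limit with a few unbounded counters [7]. We know of no earlier result giving (1).

Our impossibility proof must control the change in an invariant law when many transitions change at once. O'Cinneide's bound [12] charges every state for the largest relative change, which loses a factor $N$ here. Owen and Horowitz [13] charge only the states whose exits are perturbed, but in our setting these may be all the states. The closest result is due to Thiede, Van Koten and Weare [18], who identified the weights that we use as first-order sensitivities. Their bound for finite perturbations computes the weights from a substochastic matrix lying below both chains. Finite-response identities in terms of passage times appear in [19]. Theorem 3.1 allows all transitions to change by arbitrary positive factors and uses weights from the unperturbed chain alone, with total at most $2(M-1)$. This lets us compare one chain with $N$ alternatives simultaneously.

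## 2 Description of the two algorithms.

Both algorithms use the sample only through *trials*. A trial of $f_i$ on $t$ examples accepts each example independently with probability $R(X,f_i(X),Y)$. It *succeeds* if all $t$ are accepted, which has probability $r_i^t$.

**Pooled credits.** Fix integers $1\le m\le N$ and $n\ge0$, and a number $\beta\in(0,1/2]$. Divide $\{1,\dots,N\}$ into $m$ non-empty groups of size at most $\lceil N/m\rceil$, and let $G(i)$ be the group of $i$. There are $N+mn$ states:

- the *model states* $i=1,\dots,N$, where the rule predicts with $f_i$;
- the *credit states* $(G,k)$, for each group $G$ and $1\le k\le n$, where it predicts with an arbitrary fixed member of $\mathcal F$.

At each cycle, draw $J$ uniformly from $\{1,\dots,N\}$ and try $f_J$ on all $T$ examples. If the trial fails, the state is unchanged. If it succeeds and $n=0$, move to $J$. If it succeeds and $n\ge1$, do one of the following.

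- With probability $1-\beta$, *promote*. If the state is $(G,k)$ and $J\in G$, move to $(G,k+1)$ when $k<n$, and to the model state $J$ when $k=n$. Otherwise stay.
- With probability $\beta$, *demote*. Move from $i$ to $(G(i),n)$, from $(G,k)$ to $(G,k-1)$ when $k\ge2$, and from $(G,1)$ to $(G(J),1)$.

**Remark 2.1:** Ladders of states, moves made only on extreme observations, and small exit probabilities are devices of Hellman and Cover [10]. Sharing a test among a group recalls Dorfman [6]. With $2N$ states, groups of about $\log N$ predictors can each have a ladder of about $\log N$ steps. These ladders select a good group. A single trial then has to choose among only about $\log N$ predictors, which is the source of the double logarithm.

**The walk without credits.** Let $T\ge2$, $t=\lfloor T/2\rfloor$ and $g=\lceil\log N\rceil$. The state is the index $i$ of the current model, and the order of the indices is arbitrary. A cycle proceeds as follows.

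- Draw a direction $v\in\{-1,1\}$ and a distance $k\in\{1,\dots,g\}$, uniformly and independently. If $i+vk\notin\{1,\dots,N\}$, stay.
- Otherwise try $f_{i+v}$ on the first $t$ examples and $f_{i+vk}$ on the next $t$.
- Move to $i+v$ if both trials succeed, and stay if not.

To let the walk cross predictors of zero reward, we smooth its trials. On each example independently, with a small probability $\delta>0$, the predictor under trial is replaced by a uniformly chosen one.

**Remark 2.2:** A good predictor attracts the walk from up to $g$ positions away. Its neighbours thus serve as its ladder, while remaining candidates themselves.

## 3 Theoretical results.

We first prove the perturbation inequality and deduce a bound for all rules. We then analyse the two algorithms and compare the results.

Let $P$ be an irreducible transition matrix on at most $M$ states, with invariant law $\mu$. An *arc* is a pair $(a,b)$ with $a\ne b$ and $P(a,b)>0$. Sums over $(a,b)$ will run over arcs. Put
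$$c_{ab}=\mu(a)P(a,b),\qquad \ell_{ab}=\frac{P(a,b)}{P_a(\text{the chain hits } b\text{ before returning to }a)}.$$
Invariance gives, for every function $h$,
$$\sum_{(a,b)}c_{ab}\,(h(a)-h(b))=0.\tag{2}$$

For disjoint non-empty sets $A,B$, let $h_{A,B}(x)$ be the probability of hitting $A$ before $B$ from $x$, time zero included. Define
$$\sigma_{A,B}(x)=\mu(x)\,\big[(I-P)h_{A,B}\big](x).$$
This function is non-negative on $A$, non-positive on $B$, and zero elsewhere. By (2), its sum is zero. The *capacity* is
$$\operatorname{cap}(A,B):=\sum_{x\in A}\sigma_{A,B}(x)=-\sum_{x\in B}\sigma_{A,B}(x)=\frac12\sum_{(a,b)}c_{ab}\,(h_{A,B}(a)-h_{A,B}(b))^2>0.\tag{3}$$
The last equality follows by expanding $\sum_x h_{A,B}(x)\sigma_{A,B}(x)$ and applying (2) to $h_{A,B}^2$. Conditioning on the first step shows that $\ell_{ab}=c_{ab}/\operatorname{cap}(a,b)$, where we omit braces around singletons.

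The following lemma belongs to standard potential theory; see [9] for non-reversible capacities and [17] for extensions of Foster's theorem. We use two facts about a connected electrical network with $n$ vertices, conductances $k_{xy}$ and effective resistances $\mathcal R$:

- *Dirichlet's principle:* if $h(a)-h(b)=1$, then $\sum_{\{x,y\}}k_{xy}(h(x)-h(y))^2\ge1/\mathcal R(a,b)$.
- *Foster's theorem* [8]: $\sum_{\{x,y\}}k_{xy}\mathcal R(x,y)=n-1$.

**Lemma 3.1**

- **i)** $\sum_{(a,b)}\ell_{ab}\le2(M-1)$.
- **ii)** *For every arc $(a,b)$ and all disjoint non-empty $A,B$,*
$$c_{ab}\,|h_{A,B}(a)-h_{A,B}(b)|\le\ell_{ab}\operatorname{cap}(A,B).$$

**Proof:** Take $k_{xy}=(c_{xy}+c_{yx})/2$. By (3) and Dirichlet's principle, $\operatorname{cap}(a,b)\ge1/\mathcal R(a,b)$. Hence $\ell_{ab}\le c_{ab}\mathcal R(a,b)$, and Foster's theorem gives i).

For ii), let $P^*$ be the time reversal of $P$, and let $h^*$ be the function $h_{a,b}$ of the reversed chain. Then
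$$\mu\,(I-P^*)h^*=\operatorname{cap}^*(a,b)\,(1_{\{a\}}-1_{\{b\}}).$$
Since $P^*$ is the adjoint of $P$ in $L^2(\mu)$,
$$\operatorname{cap}^*(a,b)\,(h_{A,B}(a)-h_{A,B}(b))=\sum_xh^*(x)\,\sigma_{A,B}(x).$$
The choice $A=\{a\}$, $B=\{b\}$ shows that $\operatorname{cap}^*(a,b)=\operatorname{cap}(a,b)$. For general $A,B$, the right-hand side has absolute value at most $\operatorname{cap}(A,B)$, because $0\le h^*\le1$. This proves ii). ◇

Define the convex function
$$\psi(x)=\max\{x-1,\,-\log x\},\qquad x>0.$$

**Theorem 3.1** *Let $P$ and $P'$ be irreducible transition matrices on the same finite set, with the same arcs and with invariant laws $\mu$ and $\mu'$. Suppose that $P'(a,b)=C\xi_{ab}P(a,b)$ on every arc, where $C>0$ is a constant. Put $u=\mu'/\mu$. Then*
$$\log\frac{\max u}{\min u}\ \le\ 7\sum_{(a,b)}\ell_{ab}\,\psi(\xi_{ab}),$$
*where the weights $\ell_{ab}$ are those of $P$.*

**Proof:** Let $D=\log(\max u/\min u)$. We may assume that $D>0$. Fix two levels $\min u\le t<t'\le\max u$, and set
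$$A=\{u\ge t'\},\qquad B=\{u\le t\},\qquad h=h_{A,B},\qquad \bar u=\min\{t',\max\{t,u\}\}.$$
By (3),
$$\sum_{(a,b)}c_{ab}\,\bar u(a)(h(a)-h(b))=\sum_a\bar u(a)\sigma_{A,B}(a)=(t'-t)\operatorname{cap}(A,B).$$
Identity (2) for $P'$, divided by $C$, reads $\sum c_{ab}\,u(a)\xi_{ab}(h(a)-h(b))=0$. Subtracting gives
$$(t'-t)\operatorname{cap}(A,B)=\sum_{(a,b)}c_{ab}\,\big(\bar u(a)-u(a)\xi_{ab}\big)\,(h(a)-h(b)).$$
The difference $h(a)-h(b)$ is non-negative when $a\in A$ and non-positive when $a\in B$. Lemma 3.1 ii) therefore yields
$$1-\frac t{t'}\ \le\ \sum_{(a,b)}\ell_{ab}\,m_{ab}(t,t'),\tag{4}$$
where
$$m_{ab}(t,t')=\frac1{t'}\times\begin{cases}(t'-u(a)\xi_{ab})_+&\text{if }u(a)\ge t',\\ u(a)\,|\xi_{ab}-1|&\text{if }t<u(a)<t',\\ (u(a)\xi_{ab}-t)_+&\text{if }u(a)\le t.\end{cases}$$

We sum (4) over a geometric sequence of levels. Let $n=\lceil D/2\rceil$, $\Delta=D/n$ and $t_k=e^{k\Delta}\min u$ for $0\le k\le n$. Then $\Delta\le2$, and $\Delta>1$ if $n\ge2$. We claim that, for every arc,
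$$\sum_{k=1}^nm_{ab}(t_{k-1},t_k)\le3\psi(\xi_{ab}).\tag{5}$$

Write $\xi=\xi_{ab}$, and suppose first that $\xi\ge1$. The $k$-th term vanishes if $t_k\le u(a)$, and otherwise it is at most $(\xi-1)u(a)/t_k$. The sum is thus at most $\xi-1$ if $n=1$, and at most $(\xi-1)/(1-e^{-1})$ if $n\ge2$.

Suppose next that $\xi<1$. Every term is at most $1-\xi\le\log(1/\xi)$, which settles the case $n=1$. The $k$-th term can be non-zero only if $t_{k-1}<u(a)<t_k$ or $u(a)\xi<t_k\le u(a)$. When $n\ge2$, there are at most $2+\log(1/\xi)$ such indices. The sum is then at most
$$(1-\xi)\big(2+\log(1/\xi)\big)\le3\log(1/\xi).$$
This proves (5).

Combining (4) and (5), we get $n(1-e^{-\Delta})\le3\sum\ell_{ab}\psi(\xi_{ab})$. Since $D=n\Delta$ and
$$\frac{\Delta}{1-e^{-\Delta}}\le\frac2{1-e^{-2}}<\frac73,$$
the theorem follows. ◇

The next lemma will give all three of our impossibility results. Consider one rule under laws $\rho_0,\dots,\rho_N$, and let $\nu^s$ denote its frequencies under $\rho_s$. Let $\omega$ range over the finite set of observations that it can make in one cycle. Write $p^s(a;\omega,b)$ for the probability, under $\rho_s$ and from state $a$, of observing $\omega$ and moving to $b$.

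**Lemma 3.2** *Suppose that there are a constant $C>0$ and positive functions $\xi_1,\dots,\xi_N$ such that, for all $a,\omega,b$,*
$$p^s(a;\omega,b)=C\,\xi_s(\omega)\,p^0(a;\omega,b)\quad(1\le s\le N),\qquad \sum_{s=1}^N\psi(\xi_s(\omega))\le\frac\Lambda{56}.$$
*Then for some $s\ge1$ the frequency $q=\nu^s(s)$ satisfies*
$$q\le\frac3{\sqrt N}\,(1-q).\tag{6}$$
*In particular, $q\le3/4$.*

**Proof:** The matrices $P^s(a,b)=\sum_\omega p^s(a;\omega,b)$ all have the same arcs. Assume first that they are irreducible, with invariant laws $\mu^s$. On an arc we have $P^s(a,b)=C\xi^s_{ab}P^0(a,b)$, where
$$\xi^s_{ab}=\sum_\omega\frac{p^0(a;\omega,b)}{P^0(a,b)}\,\xi_s(\omega).$$
The weights in this average do not depend on $s$. By convexity, $\sum_s\psi(\xi^s_{ab})\le\Lambda/56$.

Put $u_s=\mu^s/\mu^0$ and $D_s=\log(\max u_s/\min u_s)$. Theorem 3.1 and Lemma 3.1 i) give
$$\sum_{s=1}^ND_s\le7\cdot2M\cdot\frac\Lambda{56}=\frac{N\log N}4.$$
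Among the $\lceil N/2\rceil$ indices with the smallest values of $\nu^0$, choose $s$ with $D_s\le\frac12\log N$. At least $\lfloor N/2\rfloor\ge N/3$ other indices have $\nu^0$-frequency at least $\nu^0(s)$. Hence $\nu^0(s)\le\frac3N(1-\nu^0(s))$, and
$$\nu^s(s)\le(\max u_s)\,\frac3N\,(1-\nu^0(s))\le e^{D_s}\,\frac3N\,(1-\nu^s(s)).$$
This is (6).

In the general case, restrict to the states reachable from the support of the initial law $\pi_0$. Modify the rule so that, after each observation, it restarts from $\pi_0$ with probability $\eta\in(0,1)$. The hypotheses still hold. The new chains are irreducible, with invariant laws
$$\eta\sum_{j\ge0}(1-\eta)^j\,\pi_0(P^s)^j.$$
As $\eta\to0$, these Abel means converge to the Cesàro limits of the original chains. Some fixed $s$ satisfies (6) along a sequence $\eta\to0$, and (6) passes to the limit. ◇

We can now bound the performance of every rule.

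**Theorem 3.2** *For all $M\ge N\ge2$ and $T\ge1$,*
$$\tau^*(N,M,T)\le(1+\Lambda/224)^{-1/T}.$$

**Proof:** Let $S_X$ be a single point, $S_Y=\{1,\dots,N\}$, $f_i\equiv i$ and $R(x,u,y)=1_{\{u=y\}}$. Put $\gamma=1+\Lambda/56$ and $\theta=\gamma^{1/T}$. Let $\rho_0$ be uniform, and let
$$\rho_s(y)=\frac{\theta^{1_{\{y=s\}}}}{N-1+\theta}.$$
Take for $\omega$ the whole sample, and let $n_s$ count the occurrences of the label $s$ in it. The factorization of Lemma 3.2 holds with $C=(N/(N-1+\theta))^T$ and $\xi_s(\omega)=\theta^{n_s}$. Moreover,
$$\sum_s\psi(\xi_s(\omega))=\sum_s(\theta^{n_s}-1)\le\prod_s\theta^{n_s}-1=\frac\Lambda{56}.\tag{7}$$

Take $s$ and $q$ from the lemma. Under $\rho_s$ we have $\tau=q+(1-q)/\theta$, so $\tau^T\le q+(1-q)/\gamma$ by convexity. Writing $z=q/(1-q)$, we obtain
$$\tau^{-T}\ge\frac{\gamma(1+z)}{1+\gamma z}=1+\frac{\gamma-1}{1+\gamma z}.$$
Since $M\ge N$, we have $\gamma\le1+\frac12\log N\le\sqrt N$. Thus $\gamma z\le3$ by (6), and $\tau^{-T}\ge1+\Lambda/224$. ◇

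We turn to the two algorithms. Recall that the entropy of a variable with at most $k$ values is at most $\log k$.

**Theorem 3.3** *For all $M>N\ge2$ and $T\ge1$, pooled credits give*
$$\tau^*(N,M,T)\ge\Big(1+\frac{8N\log N}{M-N}\Big)^{-1/T}.$$

**Proof:** Fix a problem and a law. Put $w_i=r_i^T/\sum_kr_k^T$, $w_*=\max_iw_i$ and $w(G)=\sum_{i\in G}w_i$. The probability of a successful trial is positive and does not depend on the state. Given success, $J$ has law $w$.

Let $\alpha=(1-\beta)/\beta\ge1$. The weights
$$\mu(G,k)=\alpha^kw(G)^k,\qquad\mu(i)=\alpha^{n+1}w(G(i))^nw_i$$
satisfy detailed balance. This is immediate if $n=0$. If $n\ge1$, then given success the opposite moves have the following probabilities:

- $(1-\beta)w(G)$ and $\beta$, between $(G,k)$ and $(G,k+1)$;
- $(1-\beta)w_i$ and $\beta$, between $(G(i),n)$ and $i$;
- $\beta w(G')$ and $\beta w(G)$, between $(G,1)$ and $(G',1)$.

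Any model state with $w_i>0$ is reachable from every state. Hence $\mu$, once normalized, is the unique invariant law.

The credit states have total weight at most $n\alpha^n$. The model states have total weight $\alpha^{n+1}Z$, where $Z=\sum_Gw(G)^{n+1}\ge m^{-n-1}$. The fraction of time spent in credit states is therefore at most $nm^{n+1}/\alpha$. It tends to zero as $\beta\to0$, uniformly in $\rho$.

Let $I$ follow the invariant law conditioned on the model states. Its group has law $w(G)^{n+1}/Z$. Given its group, $I$ has law $w_i/w(G)$. The entropy bounds for these two laws are
$$(n+1)E\log w(G(I))\ge\log Z-\log m,\qquad E\log\frac{w_I}{w(G(I))}\ge-\log\lceil N/m\rceil.$$
Since $Z\ge w_*^{n+1}$, Jensen's inequality gives
$$\frac{Er_I}{r_*}\ge\exp\Big(\frac1TE\log\frac{w_I}{w_*}\Big)\ge\Gamma^{-1/T},\qquad\Gamma:=\lceil N/m\rceil\,m^{1/(n+1)}.$$
Letting $\beta\to0$, we get $\tau^*\ge\Gamma^{-1/T}$ whenever $N+mn\le M$.

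It remains to choose the parameters. Put $x=N\log N/(M-N)$ and $n=\lfloor(M-N)/m\rfloor$, so that $(\log m)/(n+1)\le mx/N$.

If $x\le1$, take $m=N$. Then $\Gamma\le e^x\le1+2x$.

If $x>1$, take $m=\max\{1,\lfloor N/x\rfloor\}$. Then $m\ge N/(2x)$, and either $m=1$ or $mx/N\le1$. Hence $\Gamma\le e(2x+1)\le1+8x$. ◇

The analysis of the walk needs an inequality for sliding sums. Let $w_1,\dots,w_N$ be positive, set $w_i=0$ for all other integers $i$, and let $g\ge1$. For $1\le i\le N$ define
$$w_i^+=\sum_{k=1}^gw_{i+k},\qquad w_i^-=\sum_{k=1}^gw_{i-k},\qquad U_i=w_i^-+w_i+w_i^+,$$
$$V_i=\prod_{k=i-g+1}^{i}(w_k+\dots+w_{k+g-1}),\qquad Z=\sum_{i=1}^Nw_iV_i.$$
Thus $V_i$ is the product of the sums over the $g$ windows of length $g$ that contain $i$. Passing from $i$ to $i+1$ removes one window and adds another, so
$$H_i:=V_iw_i^+=V_{i+1}w_{i+1}^-\qquad(1\le i<N).\tag{8}$$

**Lemma 3.3** $\ \sum_{i=1}^NU_iV_i\le23g^2Z$.

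**Proof:** Fix $1\le i<N$ and suppose that $V_{i+1}\ge V_i$. By (8), $w_{i+1}^-\le w_i^+$. Put $\Sigma_k=w_{i+1}+\dots+w_{i+k}$, and let $k_0$ be the least $k\ge1$ with $\Sigma_k\ge w_i^+/(2g)$. Then $k_0\le g$ and $i+k_0\le N$. For $1\le k<k_0$,
$$\frac{V_{i+k+1}}{V_{i+k}}=\frac{w_{i+k}^+}{w_{i+k+1}^-}\ge\frac{w_i^+-\Sigma_k}{w_i^++\Sigma_k}\ge1-\frac1g.$$
A product of at most $g-1$ such factors is at least $1/e$. Hence $V_{i+k}\ge V_i/e$ for $1\le k\le k_0$, and
$$\sum_{k=1}^{k_0}w_{i+k}V_{i+k}\ge\frac{V_i}e\cdot\frac{w_i^+}{2g}=\frac{H_i}{2eg}.$$
If $V_{i+1}<V_i$, apply the same argument with the order of the indices reversed. In both cases,
$$H_i\le2eg\sum_{\substack{1\le k\le N\\ i-g<k\le i+g}}w_kV_k.$$
Each $k$ occurs for at most $2g$ values of $i$, so $\sum_iH_i\le4eg^2Z$. Finally, since $w_1^-=w_N^+=0$,
$$\sum_iU_iV_i=Z+2\sum_iH_i\le(1+8eg^2)Z\le23g^2Z.\qquad ◇$$

**Theorem 3.4** *For all $N\ge2$ and $T\ge2$, the walk without credits gives*
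$$\tau^*(N,N,T)\ge\big(8\lceil\log N\rceil\big)^{-2/\lfloor T/2\rfloor}.$$

**Proof:** A smoothed trial of $f_i$ succeeds with probability $w_i=\tilde r_i^{\,t}$, where
$$\tilde r_i=(1-\delta)r_i+\frac\delta N\sum_kr_k>0,\qquad|\tilde r_i-r_i|\le\delta r_*.$$
The walk is irreducible, with
$$P(i,i+1)=\frac{w_{i+1}w_i^+}{2g},\qquad P(i+1,i)=\frac{w_iw_{i+1}^-}{2g}.$$
By (8), its invariant law is $\mu(i)=w_iV_i/Z$. Let $I$ have this law, and put $w_*=\max_iw_i$.

We have $w_i^g\le V_i\le U_i^g$, and in particular $Z\ge w_*^{g+1}$. The entropy bound for $I$ gives
$$(g+1)\log w_*-\log N\le E\log(w_IV_I)\le(g+1)E\log w_I+g\,E\log\frac{U_I}{w_I}.$$
Lemma 3.3 says that $E\{U_I/w_I\}\le23g^2$. By Jensen's inequality and $g\ge\log N$,
$$E\log\frac{w_I}{w_*}\ge-1-\log(23g^2)\ge-2\log(8g).$$
A second application of Jensen's inequality gives $E\tilde r_I\ge(8g)^{-2/t}\max_i\tilde r_i$. Consequently $\tau\ge(8g)^{-2/t}-2\delta$ for every $\rho$. Let $\delta\to0$. ◇

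**Corollary 3.1** *Let $M\ge N\ge2$ and $T\ge1$.*

- **i)** *If $M\ge2N$, then $1+\Lambda/224\le\tau^*(N,M,T)^{-T}\le1+16\Lambda$.*
- **ii)** *In all cases, $1-\tau^*(N,M,T)\asymp\min\{1,\log(1+\Lambda)/T\}$.*

**Proof:** Part i) follows from Theorems 3.2 and 3.3, since $M-N\ge M/2$.

For ii), note that $1-e^{-x}\asymp\min\{1,x\}$ for $x>0$. Also, by concavity, multiplying $\Lambda$ by a constant changes $\log(1+\Lambda)$ by at most a constant factor. Theorem 3.2 then gives the lower bound on $1-\tau^*$, and i) gives the upper bound when $M\ge2N$.

If $N\le M<2N$, then $\log(1+\Lambda)\asymp\log(8\lceil\log N\rceil)$. Theorem 3.4 gives the upper bound for $T\ge2$. For $T=1$, the bound $1-\tau^*\le1$ suffices. ◇

**Remark 3.1:** Suppose that the learner keeps a model and one of $K$ credit values, where $2\le K\le\log N$. Corollary 3.1 i) gives
$$T\log\frac1{\tau^*(N,KN,T)}=\log\log N-\log K+O(1),$$
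uniformly in $N$, $K$ and $T$. The constant in front of the double logarithm is therefore exactly one.

## 4 Examples.

### 4.1 Binary labels and excess error

The mean rewards in the proof of Theorem 3.2 are small when $N$ is large. The same rate appears with binary labels and accuracies of at least $1/2$, for a restricted family of rules.

Call a rule a *scoring rule* if it examines its $T$ examples in turn, selects one predictor for each before seeing it, and observes only the reward of that predictor. The selection may be random and may depend on the state and on the earlier results of the cycle. Both algorithms of Section 2 are scoring rules.

For $S_Y=\{0,1\}$ and $R(x,u,y)=1_{\{u=y\}}$, the long-run *excess error* is $r_*-\sum_i\nu(i)r_i$. Let $\mathcal E(N,M,T)$ be its minimax value over scoring $(M,T)$-rules and laws $\rho$, for the worst class of size $N$.

**Theorem 4.1** *For all $M\ge N\ge2$ and $T\ge1$, scoring rules have*
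$$\mathcal E(N,M,T)\asymp\min\{1,\log(1+\Lambda)/T\}.$$

**Proof:** The excess error is $r_*(1-\tau)\le1-\tau$. The upper bound thus follows from Theorems 3.3 and 3.4, as in Corollary 3.1.

For the lower bound, take $S_X=\{0,1\}^N$ and $f_i(x)=x_i$. Put $\theta=(1+\Lambda/56)^{1/T}$ and $\varepsilon=1-1/\theta$. Let $Y$ be uniform and, given $Y$, let the events $\{X_i=Y\}$ be independent. Under $\rho_0$ they all have probability $1/2$. Under $\rho_s$, the probability for $i=s$ is raised to $(1+\varepsilon)/2$.

Let $\omega$ list the predictors selected in a cycle and their rewards. Suppose that $f_s$ is selected $n_s$ times and is right $k_s$ times. The factorization of Lemma 3.2 holds with $C=1$ and
$$\xi_s(\omega)=(1+\varepsilon)^{k_s}(1-\varepsilon)^{n_s-k_s}\in[\theta^{-n_s},\theta^{n_s}].$$
Thus $\psi(\xi_s(\omega))\le\theta^{n_s}-1$. Since $\sum_sn_s=T$, the computation in (7) shows that the lemma applies. For some $s$, the excess error under $\rho_s$ is
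$$(1-q)\frac\varepsilon2\ge\frac18\Big(1-(1+\Lambda/56)^{-1/T}\Big).\qquad ◇$$

### 4.2 Losses in place of rewards

As noted in [1, Remark 1.1], subtracting a loss from a constant turns it into a reward with the same best predictor. We show that this operation does change the memory needed for a given ratio. A different asymmetry between gains and losses, for sparse outcomes and unlimited memory, was found by Kwon and Perchet [11].

Let the loss take values in $[0,1]$, let $L_i$ be the mean loss of $f_i$, and suppose that $L_*=\min_iL_i>0$. Allowing all $(M,T)$-rules again, define
$$\kappa=\frac{\sum_i\nu(i)L_i}{L_*},\qquad\kappa^*(N,M,T)=\sup_{\text{problems}}\ \inf_{\text{rules}}\ \sup_\rho\ \kappa.$$

**Theorem 4.2** *For all $M\ge N\ge2$ and $T\ge1$,*
$$e^{\Lambda/224}\le\kappa^*(N,M,T)^T\le e^{2\Lambda}.$$

**Proof:** For the lower bound, take $S_X=\{1,\dots,N\}$, $S_Y=\{0,1\}$, $f_i=1_{\{i\}}$ and the $0$–$1$ loss. Let $Y=0$, so that $L_i=P(X=i)$. Put $\theta=e^{\Lambda/(56T)}$. Let $X$ be uniform under $\rho_0$. Under $\rho_s$, divide the weight of $s$ by $\theta$ and renormalize.

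If the input $s$ occurs $n_s$ times in the sample $\omega$, then $\xi_s(\omega)=\theta^{-n_s}$, with $C=(N/(N-1+1/\theta))^T$. Hence
$$\sum_s\psi(\xi_s(\omega))=T\log\theta=\Lambda/56.$$
By Lemma 3.2, for some $s$ we have $\kappa=q+(1-q)\theta\ge\theta^{1-q}\ge\theta^{1/4}$, as required.

For the upper bound we use a version of Robbins's rule of switching after a run of failures [15]. Let $K=\lfloor M/N\rfloor$ and $\delta\in(0,1)$. At each cycle, try the current predictor $f_i$ on all $T$ examples, with losses in place of rewards. If the trial succeeds, record a *strike* with probability $\delta$. After strikes in $K$ consecutive cycles, move to the next predictor in cyclic order and reset the count. This uses $KN$ states.

A strike has probability $p_i=\delta L_i^T\le\delta$. The mean length of a stay with $f_i$ is $\sum_{k=1}^Kp_i^{-k}$, which lies between $p_i^{-K}$ and $p_i^{-K}/(1-\delta)$. The frequencies $\nu(i)$ are proportional to these means.

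Put $x_i=L_*/L_i$ and $n=KT$. Hölder's inequality and $\sum_ix_i^n\ge1$ give
$$(1-\delta)\kappa\le\frac{\sum_ix_i^{n-1}}{\sum_ix_i^n}\le\Big(\frac N{\sum_ix_i^n}\Big)^{1/n}\le N^{1/n}.$$
Let $\delta\to0$ and use $K\ge M/(2N)$. ◇

**Remark 4.1:** The least numbers of states for which $\tau^*\ge\tau\in(0,1)$, or $\kappa^*\le\kappa\in(1,\infty)$, have the respective orders
$$N+\frac{N\log N}{\tau^{-T}-1}\qquad\text{and}\qquad N+\frac{N\log N}{T\log\kappa}.$$
The second term decreases exponentially in the sample size for rewards, but only as $1/T$ for losses. The two behaviours correspond to the two branches of $\psi$.

**Remark 4.2:** Two questions are not settled here. For $M=N$, Theorems 3.2 and 3.4 place the coefficient of $\log\log N$ in $T\log(1/\tau^*)$ between $1$ and $2T/\lfloor T/2\rfloor$, and we do not know its value. We also do not know whether the lower bound on excess error in Theorem 4.1 extends from scoring rules to all rules. The ratio bounds of Theorems 3.2 and 4.2 carry no such restriction.
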